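# Communication Lower Bounds for Alternating Sequences of MTTKRPs, and a One-Pass Algorithm for Small Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating algorithms for the CP decomposition compute a sequence of matricized-tensor times Khatri-Rao products (MTTKRPs), each dependent on the one before. We ask how often such a sequence must read a dense $n\times\cdots\times n$ tensor of order $N$ that is much larger than a fast memory of size $M$. We treat the factor update as a black box that acts row by row. For rank $R=o(\min(n,\sqrt M))$, we give an algorithm that makes $1+o(1)$ passes per sweep of $N$ updates, where the multi-sweep dimension tree makes $N/(N-1)$. No algorithm built from smooth operations does asymptotically better. Our algorithm stores differences of slices and sums by parts. The subtraction is essential: if $M=o(Rn^{N-1})$, algorithms that only add and multiply need $N/(N-1)-o(1)$ passes. For larger ranks and algorithms that do not mix factor columns, the optimum follows a staircase, which we determine between its jumps.

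## I. Introduction

The CP decomposition is a standard low-rank model for multiway data [1]. It is usually computed by alternating least squares (ALS), which updates the factor matrices in turn and spends most of its time in one MTTKRP per update. For large dense tensors of small rank, that time is governed by data movement.

Ballard, Knight, and Rouse [2] showed that one MTTKRP with atomic products, on an $N$-way tensor with $I$ entries, moves $\Theta(I+IR/M^{1-1/N})$ words between slow and fast memory. For small $R$, this is the cost of reading the tensor. They remark that the MTTKRPs of different modes can share data and computation. In ALS, however, each MTTKRP needs a factor matrix derived from the previous one, and this limits the sharing. Dimension trees read the tensor twice per sweep [3], [4]. The best count we know of for a small fast memory is $N/(N-1)$, due to Ma and Solomonik [5].

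We determine how much sharing the dependence allows. The answer depends on whether subtraction is available. A tensor entry contributes to a row of one MTTKRP, and the next MTTKRP multiplies it by the updated row. That row exists only after the whole slice has been read, by which time the entry has left fast memory. A *difference* of two slices can serve both computations in a single visit.

For cubical tensors of fixed order and a black-box row-wise update, we

- prove lower bounds for the whole sequence, without atomicity, for smooth, columnwise, and subtraction-free algorithms (Section IV);
- give an algorithm that performs a whole sweep in $1+o(1)$ passes when $R=o(\min(n,\sqrt M))$ (Section V);
- show that the bounds are attained, leading constant included, for ranks $o(M^{1-1/N})$ away from explicit thresholds in $R$ and $M$, and derive a trade-off between arithmetic and communication (Section VI).

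Section II fixes the problem and the models, Section III reviews earlier work, and Section VII lists open questions.

## II. Preliminaries

### A. CP Decomposition

Let $\mathcal X$ be a real $n\times\cdots\times n$ tensor of fixed order $N\ge2$, and let $I=n^N$. A rank-$R$ CP decomposition approximates $\mathcal X$ by a sum of $R$ outer products, stored as $N$ factor matrices of size $n\times R$.

ALS replaces one factor matrix at a time by $B\Gamma^\dagger$. Here $B$ is the MTTKRP of $\mathcal X$ with the other factors, and $\Gamma$ is the entrywise product of their Gram matrices. Since $\Gamma$ is known beforehand, each new row can be computed as soon as the corresponding row of $B$ is complete. The same holds for nonnegative least squares updates [4].

### B. Alternating MTTKRP

The *mode* of an integer $s$ is the element of $[N]$ congruent to $s$ modulo $N$. For $\mathbf i\in[n]^N$, we write $i_s$ for the coordinate in that mode.

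**Definition 2.1.** An *alternating MTTKRP algorithm* receives $\mathcal X$ and $n\times R$ matrices $A_{2-N},\dots,A_0$. For $t=1,\dots,T$ it computes

$$B_t(u,r)=\sum_{\mathbf i:\ i_t=u}\mathcal X(\mathbf i)\prod_{s=t-N+1}^{t-1}A_s(i_s,r).\tag{1}$$

It must *submit* every row of every $B_t$, at times of its choosing. When row $u$ of $B_t$ is submitted, row $u$ of $A_t$ is *released*. Released entries are treated as new, independent inputs.

Thus the update is a black box, and we do not count its cost. A *sweep* consists of $N$ updates. We assume $T\ge N$ and put $T'=T-N+1$.

### C. Computation Models

We use the two-level sequential model [6], [2]. Fast memory holds $M$ values and starts empty. Slow memory is unbounded, and submissions and releases take place there. We write $W$ for the number of loads and stores, and call $NW/(TI)$ the number of *passes per sweep*.

An algorithm is a fixed finite sequence of instructions. Recomputation is allowed and produces a new value. We distinguish three classes.

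*Smooth algorithms.* An operation applies any $C^\infty$ function, defined on an open set, to values in fast memory. Slow memory may start with any finite list of smooth functions of $\mathcal X$, at no charge. Correctness is required only on some nonempty open box of inputs. This class includes division, fast matrix multiplication, and preprocessing of the tensor. It also covers programs with boundedly many sign tests, since these follow one branch on a smaller box.

*Columnwise algorithms.* These are smooth algorithms in which each value is either a *tensor value*, computed from $\mathcal X$ alone, or *belongs to one column* $r$, being computed from $\mathcal X$ and the $r$th columns of the factors. Atomic algorithms, classical matrix multiplication, and dimension trees are columnwise.

*Subtraction-free algorithms.* These start from the entries of $\mathcal X$ and of the factors, and use only binary additions and multiplications. Nothing cancels, so they are columnwise once operations leading to no output are deleted.

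The rank thresholds in our results are

$$\kappa_0=0,\qquad \kappa_p=\min\big(n^p,\ M^{p/(p+1)}\big)\quad(1\le p\le N-1).$$

Implicit constants may depend on $N$.

## III. Related Work

### A. Communication Lower Bounds

The bounds of [2], and their refinements in [7], [8], concern a single MTTKRP evaluated by prescribed loop nests. We know of no earlier communication lower bound that accounts for the dependence between updates.

Our proofs use three established ideas. Cutting an execution into segments goes back to Hong and Kung [6] and Irony, Toledo, and Tiskin [9]. Counting real parameters is the Motzkin–Belaga method for computation with preprocessing [10, Ch. 5], and Abelson [11] studied communication with smooth operations. Following monomials through a subtraction-free computation is the method of Jerrum and Snir [12].

### B. Algorithms for Multiple MTTKRPs

Phan, Tichavský, and Cichocki [3] introduced the reuse of partial contractions across modes. The multi-sweep dimension tree of Ma and Solomonik [5] carries this reuse across sweeps. They also describe contracting $l$ modes at once, which takes $N/(N-l)$ tensor contractions per sweep, and observe that $l$ trades arithmetic against communication. Section VI shows that this family is optimal among subtraction-free algorithms when its partial results are much larger than fast memory. Pairwise perturbation [5] approximates the MTTKRPs and so solves a different problem.

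Fusing a matrix product with a dependent transposed product is standard when a row or column of the matrix fits in cache [13]. Algebraic rearrangement has also been used to save passes in linear relaxation [14] and, with prefix sums, in cascades of tensor operations [15]. We have not found earlier use of a differenced operand to fuse two dependent contractions.

## IV. Lower Bounds

### A. Preliminary Lemmas

Let $\tau_s(u)$ be the time at which row $u$ of $A_s$ is released. Each entry of $B_{s+1}$ depends on every row of $A_s$, so

$$\tau_s(u)<\tau_{s+1}(u')\quad\text{for all }u,u'.\tag{2}$$

*Phase* $s$ begins just before the first release of a row of $A_s$. It lasts until phase $s+1$ begins or the algorithm ends. No entry of $A_s$ exists before phase $s$, and $B_s$ is complete by the end of it.

The *inputs* of an interval of the execution are the values, not computed in it, that are in fast memory at its start or are loaded during it. Its *outputs* are the values computed in it that are stored during it or are in fast memory at its end.

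Throughout this section, $0\le p\le N-2$ and $N\le t\le T$, and we put

$$j=N-p-1,\qquad e=t-j.$$

Among the factors in (1), we call the $p$ matrices $A_{t-N+1},\dots,A_{e-1}$ *old* and the $j$ matrices $A_e,\dots,A_{t-1}$ *new*. The *early window* consists of phases $t-N+1,\dots,e-1$ and has $E_t$ loads and stores. The *late window* consists of phases $e,\dots,t$ and has $L_t$ loads and stores. Counting the windows that contain a given phase gives

$$\sum_t E_t\le pW,\qquad \sum_t L_t\le (N-p)W.\tag{3}$$

We need three lemmas. The first is a standard consequence of Brouwer's invariance of domain.

**Lemma 4.1.** *If a nonempty open subset of $\mathbb R^a$ has a continuous injection into $\mathbb R^b$, then $b\ge a$.*

The *$p$-jet* of a smooth map at a point is the list of its Taylor coefficients of order at most $p$.

**Lemma 4.2.** *The $p$-jet of a composition is determined by the $p$-jets of the composed maps at the corresponding points. A $p$-jet of a map $\mathbb R^g\to\mathbb R^f$ has at most $(f+g)^{p+1}$ entries.*

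*Proof.* The first statement is the chain rule. The number of entries is $f\binom{g+p}{p}\le f(g+1)^p\le(f+g)^{p+1}$. ∎

**Lemma 4.3.** *In a subtraction-free algorithm, take any chain of operations from $\mathcal X(\mathbf i)$ to the submitted value $B_t(i_t,r)$.*

1. *Its first operation, called the* seed*, is a multiplication whose operands determine $\mathbf i$ and $r$.*
2. *Let $v$ be the result of an operation on the chain, and let $m$ be the product of the multipliers applied up to $v$. Then $m=\prod_{s\in J}A_s(i_s,r)$ for a nonempty $J\subseteq\{t-N+1,\dots,t-1\}$. The polynomial $v$ determines $r$, $J$, and the coordinates of $\mathbf i$ outside the modes of $J$.*

*Proof.* All values are nonzero polynomials with nonnegative integer coefficients and no constant term. If $c$ is the product of the multipliers applied after a value $v$ on the chain, then $cv\le B_t(i_t,r)$ coefficientwise.

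Take $v=\mathcal X(\mathbf i)$. Only one term of (1) contains this variable, so the product of all the multipliers is $c_0=\prod_sA_s(i_s,r)$. If the first operation added a value $w$, we would have $c_0(\mathcal X(\mathbf i)+w)\le B_t(i_t,r)$. This is impossible, because only one term of $B_t(i_t,r)$ is divisible by $c_0$, and its coefficient is one. Part 1 and the form of $m$ follow.

For general $v$ we have $c=\prod_{s\notin J}A_s(i_s,r)$. Hence every monomial of $v$ is $\mathcal X(\mathbf i')\prod_{s\in J}A_s(i'_s,r)$ for some $\mathbf i'$ that agrees with $\mathbf i$ outside the modes of $J$. ∎

### B. Lower Bounds with Subtraction

Theorem 4.1 applies when contracting with the old factors loses no information. Theorem 4.2 applies when the contraction would be too expensive to carry out. The case $p=0$ of Theorem 4.1 places no condition on the rank.

**Theorem 4.1.** *If $R\ge n^p$, every smooth algorithm satisfies*

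$$W\ge \frac{T'(I-M)}{N-p}.$$

*Proof.* Fix $t$. The Khatri-Rao product of the old factors is an $n^p\times R$ matrix, which is a row of ones if $p=0$. It has full row rank for a suitable choice of standard basis vectors as factor columns. Some maximal minor is therefore a nonzero polynomial, and it is nonzero at a point of the input box. Fix all $A_s$ with $s<e$ at such a point.

Let $y(\mathcal X)$ list the inputs of the late window that exist before it begins. This is a continuous map with at most $M+L_t$ coordinates. The matrix $B_t$ depends on $A_e$, so it is computed in the late window, as a function of $y$ and $A_e,\dots,A_t$.

Suppose $y(\mathcal X)=y(\mathcal X')$. Then (1), applied to $\mathcal X-\mathcal X'$, vanishes for an open set of new factors. Comparing coefficients shows that the contraction of $\mathcal X-\mathcal X'$ with each column of the Khatri-Rao product is zero. These columns span $\mathbb R^{n^p}$, so $\mathcal X=\mathcal X'$.

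Lemma 4.1 gives $I\le M+L_t$. Sum over $t$ and apply (3). ∎

**Theorem 4.2.** *Let $p\ge1$ and $\eta=M^{p/(p+1)}/R$. Every columnwise algorithm satisfies*

$$W\ge \frac{T'\big(I-(1+9\eta)M\big)}{N-p+9p\eta}.$$

*Proof.* Fix $t$. We show that the work of the early window on some column has a short description. Together with the inputs of the late window, this description determines $\mathcal X$.

Cut the early window into at most $E_t/M+1$ segments, each with at most $M$ loads and stores. A segment has at most $2M$ inputs, and at most $3M$ inputs and outputs together. By averaging, there is a column $r$ for which the numbers $g_\sigma$ of inputs and $f_\sigma$ of outputs of segment $\sigma$ belonging to column $r$ satisfy

$$\sum_\sigma(f_\sigma+g_\sigma)\le 3(E_t+M)/R.\tag{4}$$

Let $a$ collect the $r$th columns of the old factors. Fix a base point $a^0$, and fix all other entries of the $A_s$ with $s<e$, within the input box.

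The column-$r$ outputs of $\sigma$ are a smooth function $\Phi_\sigma(\xi_\sigma,z_\sigma)$ of its tensor inputs $\xi_\sigma(\mathcal X)$ and its column-$r$ inputs $z_\sigma(\mathcal X,a)$. Define the *record* of $\sigma$ to consist of $z_\sigma(\mathcal X,a^0)$ and the shorter of two lists:

- the values $\xi_\sigma(\mathcal X)$;
- the $p$-jet of $\Phi_\sigma(\xi_\sigma(\mathcal X),\cdot)$ at $z_\sigma(\mathcal X,a^0)$.

The choice of list does not depend on $\mathcal X$. In either case the record is continuous in $\mathcal X$ and determines the jet. With $k=f_\sigma+g_\sigma$, Lemma 4.2 bounds its length by

$$k+\min(2M,k^{p+1})\le k+(2M)^{p/(p+1)}k\le 3M^{p/(p+1)}k.$$

By (4), all the records together have length at most $9\eta(E_t+M)$.

Define $y(\mathcal X)$ as in the previous proof, at $a=a^0$. Suppose $\mathcal X$ and $\mathcal X'$ have the same records and the same $y$. We claim that each column-$r$ output of each segment has the same $p$-jet in $a$ at $a^0$ for both tensors.

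We use induction over the segments. A column-$r$ input of a segment is of one of three kinds:

- It is an entry of $a$, and is the same for both tensors.
- It existed before the early window. Then it is constant in $a$, and its value is recorded.
- It is an output of an earlier segment, and the induction hypothesis applies.

So the inputs have equal jets. The two maps $\Phi_\sigma(\xi_\sigma,\cdot)$ also have equal jets, and Lemma 4.2 proves the claim.

The column-$r$ values that enter the late window from before it are of the same three kinds. Those of the second kind are listed in $y$, as are the entering tensor values. Hence, for every choice of $A_e,\dots,A_t$ in the box, column $r$ of $B_t$ has the same $p$-jet in $a$ for both tensors. This column is a polynomial of degree at most $p$ in $a$, so the two polynomials coincide. Comparing coefficients in (1) gives $\mathcal X=\mathcal X'$.

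By Lemma 4.1, $I\le M+L_t+9\eta(E_t+M)$. Sum over $t$ and apply (3). ∎

### C. Subtraction-Free Lower Bounds

The preceding theorems allow $j+1$ updates per pass. Without subtraction, a load or a multiplication serves only $j$ updates, up to an error term that we now bound.

**Theorem 4.3.** *For an integer $\lambda\ge1$, put*

$$\Delta(\lambda)=2\lambda TMI/n^{j}+4\lambda\kappa_p(NW+\lambda TM).$$

*Every subtraction-free algorithm with $F$ multiplications satisfies*

$$T'IR\le jF+\Delta(1),\tag{5}$$

$$T'IR\le R\big((j+N/\lambda)W+2TM\big)+\Delta(\lambda).\tag{6}$$

*Proof.* Choose a chain as in Lemma 4.3 for each of the $T'IR$ triples $(t,\mathbf i,r)$ with $t\ge N$.

Fix $t$ and put $\Lambda=\lambda M$. Suppose phases $t-N+1,\dots,e$ have $Q_t$ loads and stores, so that $\sum_tQ_t\le NW$. Cut these phases into at most $Q_t/\Lambda+1$ segments, each with at most $\Lambda$ loads and stores. A segment has at most $2\Lambda$ inputs and at most $2\Lambda$ outputs. No seed for update $t$ precedes the first segment, since it uses a factor in (1).

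Call $(\mathbf i,r)$ *exceptional* if its seed lies in a segment that begins before $\tau_e(i_e)$. We first count these pairs.

Follow the chain of an exceptional pair from its seed, in segment $\sigma$, to the last value $v$ computed in $\sigma$. Then $v$ is an output of $\sigma$. Its set $J$ lies in $\{t-N+1,\dots,e\}$, because later factors do not yet exist. There are two cases.

*Case $e\in J$.* Row $i_e$ of $A_e$ is released after $\sigma$ begins and before $v$ is computed. If $h_\sigma$ rows of $A_e$ are released during $\sigma$, then by Lemma 4.3 each output accounts for at most $h_\sigma n^p$ pairs. Since $\sum_\sigma h_\sigma=n$, this case contributes at most $2\Lambda n^{p+1}=2\lambda MI/n^j$ pairs.

*Case $e\notin J$.* Now $1\le|J|\le p$, so the case is empty when $p=0$. Each output accounts for at most $n^p$ pairs, giving at most $2\Lambda n^p$ pairs in $\sigma$.

For a second bound, let $f_r$ count the outputs of $\sigma$ that arise as $v$ for column $r$. Let $g_r$ count the inputs of $\sigma$ that are monomials in the $r$th factor columns. The monomial $m$ of Lemma 4.3 has coefficient one, so no addition is used in forming its multipliers. It is therefore a product of at most $p$ of these inputs, which leaves at most $g_r^p$ possibilities. Together, $v$ and $m$ determine $\mathbf i$. Moreover, $\mathcal X(\mathbf i)$ is an input of $\sigma$. By Hölder's inequality, the number of pairs is at most

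$$\sum_r\min(2\Lambda,f_rg_r^p)\le(2\Lambda)^{\frac p{p+1}}\sum_rf_r^{\frac1{p+1}}g_r^{\frac p{p+1}}\le(2\Lambda)^{\frac p{p+1}}\cdot2\Lambda.$$

The smaller of the two bounds is at most $4\lambda\kappa_p\Lambda$. Over all segments, this case contributes at most $4\lambda\kappa_p(Q_t+\lambda M)$ pairs.

Summing both cases over $t$, at most $\Delta(\lambda)$ triples are exceptional.

For any other triple, some segment boundary lies between $\tau_e(i_e)$ and the seed. Here we count the end of the last segment as a boundary. The seed also precedes the submission of row $i_t$ of $B_t$. Its time $\theta$ therefore satisfies

$$\tau_{t-j}(i_{t-j})<\theta<\tau_t(i_t).\tag{7}$$

For fixed $\mathbf i$, the times $\tau_s(i_s)$ increase with $s$ by (2). So a given $\theta$ satisfies (7) for at most $j$ values of $t$. A seed determines $\mathbf i$ and $r$, and hence each multiplication is the seed of at most $j$ such triples. This proves (5).

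For (6), consider the load that supplied the seed's copy of $\mathcal X(\mathbf i)$. If it follows $\tau_e(i_e)$, its time satisfies (7). Each load accounts for at most $jR$ triples in this way. Otherwise, $\mathcal X(\mathbf i)$ is in fast memory at a segment boundary. For each $t$, this holds for at most $M(Q_t/\Lambda+2)$ entries, so it accounts for at most $R(NW/\lambda+2TM)$ triples in all. ∎

## V. Algorithms

Fix $0\le p\le N-2$ and $j=N-p-1$, and consider an update $e$. Write $\mathbf i=(u,\mathbf v,\mathbf w)$, where $u=i_e$, the index $\mathbf v\in[n]^p$ covers the modes of $e-p,\dots,e-1$, and $\mathbf w\in[n]^j$ covers the rest. Put

$$K(\mathbf v,r)=\prod_{s=e-p}^{e-1}A_s(i_s,r),\qquad G(\mathbf w,r)=\prod_{s=e-N+1}^{e-p-1}A_s(i_s,r).$$

The two contractions of interest are

$$B_e(u,r)=\sum_{\mathbf v,\mathbf w}\mathcal X(u,\mathbf v,\mathbf w)K(\mathbf v,r)G(\mathbf w,r),$$

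$$Y(\mathbf w,r)=\sum_{u,\mathbf v}\mathcal X(u,\mathbf v,\mathbf w)K(\mathbf v,r)A_e(u,r).$$

Each of $B_{e+1},\dots,B_{e+j}$ involves all of $A_{e-p},\dots,A_e$. It can therefore be obtained by contracting $Y$ with its remaining factors, using $O(n^jR)$ operations and words. The difficulty is to compute both $B_e$ and $Y$ in one pass, although $Y$ needs $A_e$.

### A. Differenced Algorithm

*1) Data Layout.* Choose a block size $b\le n$ with $Cb^{p+2}\le M$, where $C$ is a sufficiently large constant. Let $\mathcal X_u$ be slice $u$ in the mode of $e$, taken to be zero for $u\notin[n]$. We store

$$\mathcal D_u=\mathcal X_u-\mathcal X_{u-b},\qquad u=1,\dots,n+b.$$

This tensor has $(1+b/n)I$ entries. It is formed once, at cost $O(I)$, for each mode in which a pass starts. When $p=0$, all passes start in the same mode.

*2) Algorithm.* Define running sums by

$$Z(u,r)=Z(u-b,r)-A_e(u-b,r),$$

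where rows with nonpositive index are zero. Summation by parts gives

$$\sum_{u=1}^{n+b}Z(u,r)\,\mathcal D_u=\sum_{u=1}^{n}\big(Z(u,r)-Z(u+b,r)\big)\mathcal X_u=\sum_{u=1}^nA_e(u,r)\,\mathcal X_u.\tag{8}$$

The coefficient of $\mathcal D_u$ involves only rows of $A_e$ with index at most $u-b$. It is known before $\mathcal D_u$ is read.

**Algorithm 1** (one pass, performing updates $e,\dots,e+j$).

1. Form $G$ and set $Y\gets0$.
2. For each range $U=\{1,\dots,b\},\{b+1,\dots,2b\},\dots$ of $[n+b]$, in order:
   1. For $u\in U$, set $B(u,:)\gets B(u-b,:)$ and compute $Z(u,:)$.
   2. Partition $[n]^p$ into boxes $V$ of side at most $b$, and $[n]^j$ into sets $H$ of size at most $b$, using as few parts as possible. For each pair $(V,H)$, load $\mathcal D(U,V,H)$. Then, for each $r$:
      - Load $B(U,r)$, $Z(U,r)$, $G(H,r)$, and $Y(H,r)$.
      - Load the $p$ subcolumns that define $K(V,r)$, and form $K(V,r)$.
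      - For $u\in U$ and $\mathbf w\in H$, compute $x=\sum_{\mathbf v\in V}\mathcal D(u,\mathbf v,\mathbf w)K(\mathbf v,r)$. Add $xG(\mathbf w,r)$ to $B(u,r)$, and add $xZ(u,r)$ to $Y(\mathbf w,r)$.
      - Store $B(U,r)$ and $Y(H,r)$.
   3. Submit the rows $U\cap[n]$ of $B$, and receive those rows of $A_e$.
3. Compute and submit $B_{e+1},\dots,B_{e+j}$ from $Y$, in turn.

*3) Analysis.* Since $\mathcal X_u=\mathcal X_{u-b}+\mathcal D_u$, induction on $u$ shows that the submitted rows are those of $B_e$. Equation (8) shows that $Y$ is correct. The algorithm is columnwise.

The working set has $b^{p+2}+O(b^p+b)\le M$ values. Each entry of $\mathcal D$ is loaded once. There are $O(I/b^{p+2})$ blocks, and each causes $O(bR)$ further loads and stores. All remaining steps cost $O(n^jR)=O(IR/n^{p+1})$. Thus $N-p$ updates move at most

$$\Big(1+\frac bn\Big)I+O\Big(\frac{IR}{b^{p+1}}\Big)\tag{9}$$

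words.

For $p\ge1$, the sums $x$ dominate the arithmetic, and a pass uses $(1+b/n+O(1/b))IR$ multiplications. For $p=0$, $x$ is just an entry of $\mathcal D$, and a sweep uses $(2+O(b/n))IR$ multiplications. When $b=o(n)$, this is the leading cost of a standard dimension tree.

### B. Subtraction-Free Algorithms

We record two known methods for comparison.

*Blocked multi-sweep tree.* Suppose $A_e$ is already known. Run the block loop on $\mathcal X$, with $A_e$ in place of $Z$ and without $B$. This yields $Y$ and the next $j$ updates. It is the method of [5] with $p+1$ modes contracted at once. A pass moves $I+O(IR/b^{p+1})$ words and uses $(1+O(1/b))IR$ multiplications.

*Direct fusion.* If $M\ge CRn^j$, the fusion of [13] applies. Keep the factors, $G$, and $Y$ in fast memory. For each $u$, stream slice $u$ to form $S(\mathbf w,r)=\sum_{\mathbf v}\mathcal X(u,\mathbf v,\mathbf w)K(\mathbf v,r)$. Obtain row $u$ of $B_e$ from $S$, submit it, and add $A_e(u,r)S(\mathbf w,r)$ to $Y(\mathbf w,r)$. This performs $j+1$ updates with $I+O(nR)$ words.

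## VI. Discussion

Asymptotic statements in this section refer to sequences of instances with $N$ and $p$ fixed, $T\to\infty$, and $M=o(I)$. The cost of forming $\mathcal D$ is then negligible.

### A. Passes per Sweep

**Theorem 6.1.** *Let $0\le p\le N-2$, and suppose $\kappa_p=o(R)$ and $R=o(\kappa_{p+1})$. Up to a factor $1+o(1)$, the least number of passes per sweep is as follows.*

1. *For columnwise algorithms it is $N/(N-p)$. If $R\ge n^p$, and in particular if $p=0$, the same holds for all smooth algorithms.*
2. *For subtraction-free algorithms it is $N/(N-p-1)$ if $M=o(Rn^{N-p-1})$, and $N/(N-p)$ if $Rn^{N-p-1}=o(M)$.*
3. *If $A_t$ is released only after all of $B_t$ has been submitted, the value in part 1 becomes $N/(N-p-1)$.*

*Proof.* Let $\beta=\min(n,M^{1/(p+2)})$, so that $\kappa_{p+1}=\beta^{p+1}$. Since $R=o(\beta^{p+1})$, we can choose $b=o(\beta)$ with $R=o(b^{p+1})$. Each pass in Section V then moves $(1+o(1))I$ words. This gives all the upper bounds.

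For the lower bound in part 1, use Theorem 4.1 on instances with $R\ge n^p$. On the remaining instances, $p\ge1$ and $\kappa_p=o(R)$ forces $\eta=o(1)$, so Theorem 4.2 applies. This also settles the second case of part 2.

In the first case of part 2, let $\lambda\to\infty$ slowly enough that $\lambda\kappa_p/R$, $\lambda M/(Rn^j)$, and $\lambda M/I$ all tend to zero. Dividing (6) by $R$ gives $(1-o(1))TI\le(j+o(1))W$.

In part 3, $B_t$ is complete before phase $t$ begins. The proofs of Theorems 4.1 and 4.2 then hold with phase $t$ removed from the late window. This replaces $N-p$ by $N-p-1$ in (3). ∎

For example, when $N=3$ and $M=o(n^2)$, the optimal numbers of passes per sweep are as follows.

| Rank | Subtraction-free | Columnwise |
|---|---|---|
| $R\ll M^{1/2}$ | $3/2$ | $1$ |
| $M^{1/2}\ll R\ll M^{2/3}$ | $3$ | $3/2$ |

The gain requires both subtraction and a row-wise update, by parts 2 and 3.

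The gain appears at moderate sizes. Take $N=3$, $n=4096$, $R=8$, $p=0$, and $b=512$. The working set is about $2^{18}$ words, or $1/64$ of a slice. The block loop moves $(1+b/n)(1+6R/b)I\approx1.23I$ words, and the other steps add about $0.02I$. The multi-sweep tree moves at least $1.5I$ words per sweep.

When $p=0$, the ALS solves and Gram matrices add only $O(nR)$ words per sweep, since $R^2=o(M)$ and $R=o(b)$. The complete ALS iteration therefore runs in $1+o(1)$ passes per sweep, with the usual iterates in exact arithmetic.

The case $p=0$ also extends to unequal dimensions. The proof of Theorem 4.1 is unchanged. Algorithm 1 treats the tensor as an $I_1\times(I/I_1)$ matrix, and (9) becomes $(1+b/I_1)I+O(IR/b)$ for $b\le\min(I_1,I/I_1)$. So one pass per sweep is attainable and optimal whenever $R=o(\min(I_1,\,I/I_1,\,\sqrt M))$.

### B. Arithmetic and Communication

At larger rank, sharing partial contractions saves a constant factor in arithmetic. Without subtraction, this saving can force a polynomial factor more communication.

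**Theorem 6.2.** *Let $1\le p\le N-2$ and fix $\delta>0$. Suppose $M\to\infty$ and $M=o(Rn^{N-p-1})$. The following hold per sweep, with constants depending on $N$ and $\delta$.*

1. *A subtraction-free algorithm with at most $\big(\frac N{N-p-1}-\delta\big)IR$ multiplications moves $\Omega(I+IR/\kappa_p)$ words.*
2. *With at most $\big(\frac N{N-p}+\delta\big)IR$ multiplications, the blocked multi-sweep tree moves $O(I+IR/\kappa_p)$ words, and Algorithm 1 moves $O(I+IR/\kappa_{p+1})$ words.*

*Proof.* In part 1, $T'IR-jF=\Omega(TIR)$, while $TMI/n^j=o(TIR)$. Hence (5) gives $\kappa_p(NW+TM)=\Omega(TIR)$. Theorem 4.1 with $p=0$ gives $W=\Omega(TI)$, so $TM=o(W)$. The bound follows.

For part 2, run the tree with parameter $p-1$ and $b=\lfloor\gamma\kappa_p^{1/p}\rfloor$. Run Algorithm 1 with parameter $p$ and $b=\lfloor\gamma\kappa_{p+1}^{1/(p+1)}\rfloor$. For a sufficiently small constant $\gamma>0$, both block sizes are admissible and tend to infinity. The counts in Section V give the claims. ∎

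To illustrate, take $N=3$, $M\le n^2$, and $R\ge M^{2/3}$. Three separate MTTKRPs use about $3IR$ multiplications and attain the communication cost $O(IR/M^{2/3})$ of [2]. A subtraction-free algorithm that saves even one percent of those multiplications must move $\Omega(IR/M^{1/2})$ words, the cost of casting MTTKRP as classical matrix multiplication. Algorithm 1 saves half of the multiplications and keeps the cost $O(IR/M^{2/3})$.

## VII. Conclusion

At small rank, the dependence between the MTTKRPs of a sweep does not force a second read of the tensor. Differencing one mode reduces a sweep to one pass, and no smooth algorithm with a black-box update does asymptotically better. At larger ranks, the same device gains one update per pass, which is optimal among columnwise algorithms between the thresholds $\kappa_p$.

Several questions remain. We have not determined the constants at the thresholds, or the optimum for algorithms that mix columns when $M^{p/(p+1)}\ll R<n^p$. The lower bounds do not cover methods that approximate the MTTKRPs or exploit the formula for the least squares update. Finally, our analysis assumes exact arithmetic, and we have not implemented Algorithm 1. Its running sums can be restarted every $g$ ranges, which enlarges $\mathcal D$ by a factor of about $1+1/g$. A rounding error analysis would show how to choose $g$.
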